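# Unregularized Gradual Self-Training Works in a Sharp Window of Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradual self-training is thought to need explicit regularization, because the current classifier already fits its own pseudolabels. On a finite sample, however, many classifiers fit them, and gradient descent selects the one with the largest margin. We ask whether this choice alone can follow a drifting Gaussian mixture. For well-separated classes in high dimension $d$, it does so for exponentially many rounds exactly when the number $n$ of unlabeled examples per round lies in a window. We determine both ends of the window up to a factor $1+o(1)$, in closed form for every fixed angle of shift. Above the window, self-training falls to chance accuracy because it has too much data. Even with no shift, this happens once a batch contains more than $K_*d$ Bayes errors on average, for a universal constant $K_*$.

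## 1 Introduction

A deployed classifier often faces slowly changing data for which no new labels arrive. Gradual self-training labels each new batch with the current classifier (the teacher) and fits a new classifier (the student) to these pseudolabels.

Kumar, Ma and Liang [1] gave the first analysis of this method and identified regularization as essential. Their Example 3.5 shows that without it a rescaled teacher minimizes the training loss, so the classifier need not move. Their experiments with neural networks find only a small benefit from implicit regularization.

The teacher is only one of many minimizers, though, and it is not the one that training finds. Gradient descent on the logistic loss converges in direction to the maximum margin separator, even when started at the teacher [2]. Can this minimizer follow a gradual shift, and how much data should it be given?

We show that *implicit regularization is enough if the batches are neither too small nor too large*. A student that sees few wrong pseudolabels can memorize them in noise directions and turn toward the new class means. Many wrong pseudolabels pin it to the teacher's boundary.

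**Our results:** We use the Gaussian setting of [1], with signal-to-noise ratio $\lambda=\|\mu_t\|^2$, and consider two kinds of shift. Let $\Phi$ be the standard normal distribution function.

First, suppose the means turn by an angle of at most $\omega$ per round, and put $c=\cos\omega$. For large $\lambda$, self-training follows every such path when

$$\frac{\pi}{2c^2\lambda^2}<\frac nd<\frac{2e^{-1-c}}{c^2(1-c)^2(2+c)(4+3c)}\cdot\frac1{\lambda^2\,\Phi(-c\sqrt\lambda)},$$

and fails on a steady rotation outside this range (Theorem 3.2). The step size in Theorem 4.1 of [1] corresponds to $c=31/32$. That theorem uses infinite data and an exact nonconvex minimization. Here each round is one convex program, and $n=d$ gives nearly optimal accuracy.

Second, suppose the shifts are as slow as we like. The window widens, but only to

$$\frac{\pi}{2\lambda^2}<\frac nd<\frac{K_*}{\Phi(-\sqrt\lambda)}.$$

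Outside it, self-training forgets the classes even on a fixed distribution, from every initial classifier (Theorem 4.1).

These results are asymptotic: $\lambda$ is a large constant and $d\to\infty$. They concern linear classifiers trained to convergence on fresh batches, and make no claim about neural networks.

## 2 Setup

**Gradually shifting distributions:** Under $P_t$, the label $Y$ is uniform on $\{-1,1\}$ and $X\mid Y\sim\mathcal N(Y\mu_t,I_d)$. The path $\mu_0,\mu_1,\dots$ is fixed in advance, and $\|\mu_t\|^2=\lambda$. A unit vector $w$ predicts $\operatorname{sign}(w^\top X)$ and has error $\mathrm{Err}(w,P_t)=\Phi(-w^\top\mu_t)$. The Bayes error is $\Phi(-\sqrt\lambda)$.

**Unregularized gradual self-training:** For an unlabeled sample $\mathcal S$, let

$$\mathrm{ST}(w,\mathcal S)=\arg\max_{\|w'\|\le1}\ \min_{X\in\mathcal S}\ \operatorname{sign}(w^\top X)\,w'^\top X .$$

This is also the direction of the smallest-norm minimizer of the unregularized hinge or ramp loss. We start at $w_0=\mu_0/\|\mu_0\|$ unless stated otherwise, and set $w_t=\mathrm{ST}(w_{t-1},\mathcal S_t)$. Each $\mathcal S_t$ consists of $n=\lceil\kappa d\rceil$ fresh samples from $P_t$.

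**Asymptotics:** *With high probability* means with probability at least $1-e^{-\zeta d}$ for all $d\ge d_0$. The constants $\zeta>0$ and $d_0$ may depend on $\lambda$, $\kappa$, the shift bound and the stated tolerances, but not on the path.

**Tracking:** Fix a tolerance $\eta\in(0,1)$. Self-training *tracks* a path if, with high probability, for all $t\le e^{\zeta d}$,

$$\mathrm{Err}(w_t,P_t)\le\tfrac12-\epsilon_0,\qquad\text{and moreover}\quad \mathrm{Err}(w_t,P_t)\le\Phi(\eta-\sqrt\lambda)\ \text{ if }\kappa\ge1 .$$

Here $\epsilon_0>0$ depends only on $\eta$.

## 3 Theory for shifts of fixed angle

We describe one round and then iterate. Proofs are in Appendix A.

### 3.1 One round of self-training

For a teacher $w$ on a domain with mean $\mu$, write

$$\nu=w^\top\mu,\qquad x=\lambda-\nu^2,\qquad k=\kappa\,\Phi(-\nu).$$

A batch then contains about $kd$ wrong pseudolabels. The student is a combination of the mean, the teacher, and fresh noise.

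**Proposition 3.1.** *Fix $\lambda,\kappa>0$. There are continuous functions $\alpha$ (odd) and $\beta$ (even) of $\nu$ such that, for every $\epsilon>0$, with high probability*

$$\big|u^\top\big(\mathrm{ST}(w,\mathcal S)-\alpha\mu-\beta w\big)\big|\le\epsilon .$$

*The constants are uniform over unit vectors $w,u$ chosen before $\mathcal S$ is drawn.*

We write $\nu'=\alpha\lambda+\beta\nu$ and $x'=\lambda-\nu'^2$ for the student's values of $\nu$ and $x$.

### 3.2 The window of sample sizes

Fix $\omega\in(0,\pi/2)$, put $c=\cos\omega$, and define

$$\chi=\tfrac12c^2(1-c)^2(2+c)(4+3c),\qquad \kappa_-=\frac{\pi}{2c^2\lambda^2},\qquad \kappa_+=\frac{e^{-1-c}}{\chi\,\lambda^2\,\Phi(-c\sqrt\lambda)} .$$

**Theorem 3.2.** *For all $\lambda\ge\lambda_0(\omega,\eta)$:*

1. *If $(1+\eta)\kappa_-\le\kappa\le(1-\eta)\kappa_+$, self-training tracks every path whose consecutive means make an angle of at most $\omega$.*
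2. *If $\kappa\le(1-\eta)\kappa_-$ or $\kappa\ge(1+\eta)\kappa_+$, let $\mu_t$ rotate in a fixed plane by $\omega$ per round. Then for some $T$ independent of $d$, with high probability $\mathrm{Err}(w_T,P_T)\ge\frac12-\eta$.*

We sketch where $\kappa_+$ comes from. To turn toward $\mu$, the student must push $kd$ mislabeled points a distance of order $\sqrt\lambda$. This uses squared norm of order $k\lambda$ in noise directions, which raises the logarithm of its error by an amount of order $j=\lambda^2k$. Near the threshold, one round on the steady rotation acts as

$$j\mapsto J\,e^{c+\chi j},\qquad J=\lambda^2\kappa\,\Phi(-c\sqrt\lambda).$$

This map has a fixed point exactly when $J\le e^{-1-c}/\chi$.

Since $\kappa=1$ lies in the window for large $\lambda$, discarding data removes the failure.

**Corollary 3.3.** *If $n\ge d$ and $\lambda$ is large enough in terms of $\omega$ and $\eta$, self-training on only $d$ examples from each batch tracks every path with angles at most $\omega$.*

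## 4 Theory for slow shifts

As $\omega\to0$, the formula for $\kappa_+$ diverges. This suggests that slow enough shifts might allow any amount of data. We show that they do not. Proofs are in Appendix B.

### 4.1 Setting

Near the Bayes classifier, and for large $\lambda$, one round is governed by the following convex program. Given $k>0$ and $x\ge0$, maximize $\gamma$ over $\gamma,b\in\mathbb R$ and $r\ge0$ subject to

$$k\int_{\mathbb R}e^s\,\mathbb E\big(\gamma-\operatorname{sign}(s)(s+D)\big)_+^2\,ds\le r^2,\qquad D=b\sqrt x+bN_1+rN_2, \tag{1}$$

where $N_1,N_2$ are independent standard normals. The maximizer is unique (Lemma B.1). Evaluate it at $k=Ke^{x/2}$, and define

$$g_K(x)=(\sqrt x-b)^2+r^2,\qquad K_*=\sup\{K>0:\ g_K(x)\le x\text{ for some }x\}.$$

We prove that $0<K_*<\infty$. Solving the optimality conditions numerically gives $K_*\approx0.015$. This value is not certified, and no proof uses it.

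### 4.2 Analysis

The $W_\infty$ distance between consecutive class-conditional distributions is $\|\mu_t-\mu_{t-1}\|$.

**Theorem 4.1.** *Let $\kappa_-^0=\pi/(2\lambda^2)$ and $\kappa_+^0=K_*/\Phi(-\sqrt\lambda)$. There is $\rho=\rho(\eta)>0$ such that, for all $\lambda\ge\lambda_0(\eta)$:*

1. *If $(1+\eta)\kappa_-^0\le\kappa\le(1-\eta)\kappa_+^0$, self-training tracks every path with $\|\mu_t-\mu_{t-1}\|\le\rho$.*
2. *If $\kappa\le(1-\eta)\kappa_-^0$ or $\kappa\ge(1+\eta)\kappa_+^0$, let the path be constant. There is $T_0$ independent of $d$ such that, for every $w_0$ and each $T\ge T_0$, with high probability $|\mathrm{Err}(w_T,P_T)-\frac12|\le\eta$.*

The proof shows that $x'\to g_K(x)$, where $K=\kappa\Phi(-\sqrt\lambda)$ counts Bayes errors per dimension. If $K>K_*$, every round makes a better-than-chance classifier worse. If $K<K_*$, some teachers improve. The main difficulty is to show that a good classifier cannot jump past all of them. We do this by proving that $g_K$ is increasing wherever $g_K(x)\ge x$.

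## 5 Related work

**Gradual domain adaptation** was first analyzed in [1]. Wang, Li and Zhao [3] give a bound that is linear in $T$. It improves with $n$ and is vacuous on long paths. Saberi et al. [4] prevent error accumulation for well-separated Gaussians, using distributionally robust optimization over the Gaussian family. Neither work treats the maximum margin student or finds an upper limit on $n$.

**Self-training on a fixed mixture** is the closest line of work. Oymak and Gulcu [5] derive an exact recursion for the student that averages pseudolabeled points, and suggest Gaussian comparison for other students. Our $\kappa_-^0$ is what their recursion gives at large $\lambda$, but averaging has no upper threshold. Frei et al. [6] prove convergence for a gradient-based variant. Takahashi [7] treats ridge-regularized losses by the non-rigorous replica method, and assumes positive regularization. Wu, Yang and Sun [8] prove signal forgetting for ridgeless regression with $n<d$. Their iterates do not move when $n\ge d$, which is where our upper thresholds lie.

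**Our tools** include the convex Gaussian min-max theorem [9], which builds on Gordon's inequality. It was applied to maximum margin classifiers in [10, 11], and to iterations on fresh batches in [12]. Proposition 3.1 follows that method. Harmless memorization of wrong labels is studied in [13], and harm from extra data near the interpolation threshold in [14]. What we add is the long-run analysis and its sharp thresholds.

## A Proofs for Section 3

Let $N$ be a standard normal with density $\varphi$, and let $\psi_p(t)=\mathbb E(t+N)_+^p$. We use these standard facts:

- For $t\ge0$, the function $e^{t^2/2}\Phi(-t)$ decreases, and $\varphi(t)/\Phi(-t)\asymp1+t$.
- As $t\to\infty$, we have $\varphi(t)/\Phi(-t)\sim t$, $\ \psi_1(-t)\sim\varphi(t)/t^2$, and $\psi_2(-t)\sim2\psi_1(-t)/t$.
- On all of $\mathbb R$, $\psi_2\le C\psi_1(1+\psi_1)$.

### A.1 Reduction to a scalar program

The vector $\operatorname{sign}(w^\top X)X$ is even in $X$, so we may take $X\sim\mathcal N(\mu,I)$. Write $\mu=\nu w+\sqrt x\,e$ with $e\perp w$ a unit vector. Put $S=w^\top X$, $V=e^\top X$ and $\hat Y=\operatorname{sign}S$, and take $N$ independent of $X$. Define

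$$S'=qS+bV+rN,\qquad \ell=(\gamma-\hat YS')_+,$$

and consider the convex program

$$\text{maximize }\gamma\quad\text{subject to}\quad q^2+b^2+r^2\le1,\quad \sqrt\kappa\,\|\ell\|_{L^2}\le r. \tag{2}$$

At its maximizer, put $\delta=b\sqrt x$, $\ \tau=\sqrt{b^2+r^2}$, $\ \Psi_p(t)=\mathbb E(t+\tau N)_+^p$, and

$$\alpha=\kappa\,\mathbb E[\ell\hat Y],\qquad \beta=\kappa\varphi(\nu)\,[\Psi_1(\gamma-\delta)+\Psi_1(\gamma+\delta)].$$

By symmetry, $\alpha$ is odd in $\nu$ and $\beta$ is even.

**Lemma A.1.** *The maximizer of (2) is unique and continuous in $\nu$. It has $\gamma,r>0$, both constraints are tight, and*

$$b=\alpha\sqrt x,\qquad q=\alpha\nu+\beta,\qquad \kappa\,\mathbb P(\ell>0)\le1 .$$

*Proof.* A maximizer exists by compactness. Taking $b=0$, $q=\sqrt{1-r^2}$ and $\gamma=r\to0$ gives $\mathbb E\ell^2=O(r^3)$, so the optimal $\gamma$ is positive. Then $\ell\not\equiv0$, so $r>0$.

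The second constraint is homogeneous in $(\gamma,q,b,r)$, so slack in either constraint would let us increase $\gamma$. Strict convexity of the ball gives uniqueness. A feasible point with $\gamma>0$ satisfies the second constraint strictly once $\gamma$ is lowered. Hence limits of maximizers are maximizers, which gives continuity.

At the optimal $\gamma$, the point $(q,b,r)$ minimizes $\kappa\mathbb E\ell^2-r^2$ on the ball. So for some multiplier $m\ge0$,

$$\kappa\mathbb E[\ell\hat YS]=mq,\qquad \kappa\mathbb E[\ell\hat YV]=mb,\qquad \kappa\mathbb E[\ell\hat YN]+r=mr.$$

Let $p=\kappa\mathbb P(\ell>0)$. By Gaussian integration by parts, the left sides equal $\alpha\nu-pq+\beta$, $\ \alpha\sqrt x-pb$, and $r-pr$. The term $\beta$ comes from the jump of $\ell\hat Y$ at $S=0$. Thus $m=1-p$, and the claims follow. ∎

It follows that

$$\delta=\alpha x,\qquad \nu'=q\nu+\delta,\qquad x'=(q\sqrt x-b\nu)^2+\lambda r^2=\beta^2x+\lambda r^2 . \tag{3}$$

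Also $S'=qS+\delta+\tau N'\sim\mathcal N(\nu',1)$, where $N'$ is a standard normal independent of $S$.

*Proof of Proposition 3.1.* We use the following theorem [9, Theorem 3]. Let the matrix $Z$ and vectors $\xi,\xi'$ have independent standard normal entries, let $v,y$ range over compact sets, and let $f$ be continuous. Put

$$A=\min_v\max_y\ y^\top Zv+f(v,y),\qquad A'=\min_v\max_y\ \|v\|\xi^\top y+\|y\|\xi'^\top v+f(v,y).$$

Then $\mathbb P(A<t)\le2\mathbb P(A'\le t)$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(A>t)\le2\mathbb P(A'\ge t)$.

Write a candidate student as $w'=qw+be+v$ with $v\perp w,e$, and let $(\gamma_*,q_*,b_*,r_*)$ solve (2). Let $\mathcal K$ be the unit ball, or one of its four caps $\pm(q-q_*)\ge\epsilon$, $\ \pm(b-b_*)\ge\epsilon$. The set $\mathcal K$ contains a vector of margin at least $\gamma$ exactly when

$$A=\min_{w'\in\mathcal K}\ \max_{y\ge0,\ \|y\|\le1}\ \sum_i y_i(\gamma-\hat Y_i\,w'^\top X_i)$$

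is zero. Given all $(S_i,V_i)$, the variable $v$ multiplies an independent Gaussian matrix. The minimum over $(q,b)$ commutes with the maximum over $y$, so it can be absorbed into $f$. Optimizing $y$ and the direction of $v$, with $r=\|v\|$, gives

$$A'=\min_{q,b,r}\Big(\big\|\big((\gamma-q|S_i|-b\hat Y_iV_i+r\xi_i)_+\big)_{i\le n}\big\|-r\|\xi'\|\Big)_+ .$$

Divide the expression inside the outer positive part by $\sqrt n$. By Bernstein's inequality on a finite net, it is with high probability uniformly close to $\|\ell\|_{L^2}-r/\sqrt\kappa$.

Take $\gamma$ slightly below $\gamma_*$. This limit is then negative at $(q_*,b_*,r_*)$ and positive on the four caps. By Lemma A.1 and compactness, both gaps are uniform in $\nu$. So, with high probability, $A=0$ on the ball (let $t\downarrow0$) and $A>0$ on each cap.

The student's projection on the span of $w$ and $e$ is therefore close to $q_*w+b_*e=\alpha\mu+\beta w$. Its remaining component has a uniformly distributed direction, so with high probability it is nearly orthogonal to $u$. ∎

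### A.2 Estimates for one round

From now on $\nu\ge0$. Splitting $\mathbb E[\ell\hat Y]$ by the sign of $S$ gives

$$\alpha=\kappa\varphi(\nu)\,(\nu I_1-\delta I_2), \tag{4}$$

where

$$I_1=\int_0^\infty e^{-s^2/2}\,\frac{\sinh\nu s}{\nu}\,[\Psi_1(\gamma-qs+\delta)+\Psi_1(\gamma-qs-\delta)]\,ds,$$

$$I_2=\int_0^\infty e^{-s^2/2}\cosh(\nu s)\,\frac{\Psi_1(\gamma-qs+\delta)-\Psi_1(\gamma-qs-\delta)}{\delta}\,ds .$$

Both are positive, with quotients at zero read as limits. Since $\delta=\alpha x$, (4) forces $\alpha\ge0$. Hence

$$q>0,\qquad 0\le\delta\le\nu',\qquad \alpha\le\nu'/\lambda\le\lambda^{-1/2}.$$

The next lemma gives general bounds. Its last part compares pseudolabels with true labels. Put $z=\nu'-\gamma$ and $\ell_0=(\gamma-S')_+$, so that $\mathbb E\ell_0^p=\psi_p(-z)$.

**Lemma A.2.**

- *(a) $\gamma\le\kappa^{-1/2}+\nu'+1$ and $\beta\le\sqrt\kappa+2\kappa(\nu'+1)$.*
- *(b) $\alpha\le\nu\sqrt{2\kappa/\pi}$.*
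- *(c) $\kappa\Phi(-z)\le1+k$.*
- *(d) If $\nu\ge1$ and $\Gamma=\gamma+\delta+\tau+1/\nu$, then with absolute constants*

$$\beta=O(k\nu\Gamma),\qquad \kappa\psi_1(-z)=\alpha+O(k\Gamma),\qquad r^2-\kappa\psi_2(-z)=k\,\mathbb E[\ell^2-\ell_0^2\mid S<0]=O(k\Gamma^2).$$

*Proof.* (a) Use $\gamma\le\mathbb E\ell+\mathbb E|S'|$, $\ \mathbb E\ell\le\kappa^{-1/2}$, and $\beta\le2\kappa\varphi(\nu)(\gamma+\delta+\tau)$.

(b) The law of $|S|$ given $S>0$ stochastically dominates its law given $S<0$, because their likelihood ratio is proportional to $e^{2\nu s}$. As $q,\delta\ge0$, it follows that $\operatorname{Cov}(\ell,\hat Y)\le0$. So $\alpha\le\kappa\,\mathbb E\ell\,\mathbb E\hat Y\le\sqrt\kappa\,(2\Phi(\nu)-1)$.

(c) If $S'<\gamma$, then $\ell>0$ or $S<0$. Apply Lemma A.1.

(d) The bound on $\beta$ follows from $\kappa\varphi(\nu)=O(k\nu)$. On $S>0$ we have $\ell=\ell_0$. Given $S<0$, both are at most $\gamma+\delta+|S|+\tau|N'|$, and $|S|$ is dominated by an exponential variable of mean $1/\nu$. ∎

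To rule out recovery far from the Bayes classifier, we show that a teacher with many wrong pseudolabels produces a worse student.

**Lemma A.3.** *There is an absolute constant $C$ such that $\nu>0$ and $k\ge C(1+x)$ imply $\nu'<\nu$.*

*Proof.* Put $h=1/(\kappa\varphi(\nu))$ and $\epsilon=h(1+\nu)\asymp1/k$, which we may take small. All implied constants are absolute.

**Step 1 (Scale).** Let $\sigma=\gamma+\delta+\tau$. On the event that $N'\ge1$ and $-\min(\sigma/2,(1+\nu)^{-1})\le S<0$, we have $\ell\ge\sigma/2$. The density of $S$ there is at least $e^{-3/2}\varphi(\nu)$. Hence

$$\sigma^2\ge\tau^2\ge r^2\gtrsim h^{-1}\min\big(\sigma,(1+\nu)^{-1}\big)\,\sigma^2 .$$

As $\epsilon$ is small, this gives $\sigma\lesssim h$ and $\sigma^3\lesssim h\tau^2$.

Therefore $q=1-O(\epsilon^2)$ and $I_1=O(h^3)$. By (4), $\alpha\nu=O(\epsilon^2)$, so $\beta=q-\alpha\nu=1-O(\epsilon^2)$. Since $\beta\le2\sigma/h$, we obtain $\sigma\asymp\tau\asymp h$. Then $I_2\gtrsim h$, and (4) gives $\delta\le\nu I_1/I_2=O(\epsilon h)$.

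**Step 2 (Expansion).** Rescale $s$ by $\tau$ in $I_1$, $I_2$ and $\mathbb E\ell^2$. The ratio $\gamma/\tau$ is bounded, while $\delta/\tau$, $\nu\tau$ and $\tau$ are $O(\epsilon)$. The rescaled integrals are smooth and positive in these four parameters. So, up to factors $1+O(\epsilon)$,

$$I_1=\tfrac13\Psi_3(\gamma),\qquad hr^2=\tfrac23\Psi_3(\gamma),\qquad I_2=2\Psi_1(\gamma),\qquad h\beta=2\Psi_1(\gamma).$$

Thus $I_1/h=\frac12r^2(1+O(\epsilon))$ and $I_2/h=1+O(\epsilon)$. Solve (4) for $\delta=\alpha x$ and use $1-q\ge r^2/2$:

$$\nu'-\nu=\delta-(1-q)\nu\le\frac{\nu r^2}2\Big[\frac x{1+x}\,(1+O(\epsilon))-1\Big].$$

This is negative when $\epsilon(1+x)$ is small. ∎

The last lemma evaluates a round in three limiting regimes.

**Lemma A.4.** *Consider any sequence $(\lambda,\kappa,\nu)$ with $\lambda\to\infty$.*

- *(i) If $\kappa\to0$ and $\nu'=O(1)$, then $\alpha=\sqrt\kappa\,(2\Phi(\nu)-1+o(1))$.*
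- *(ii) If $\kappa\lambda\gtrsim1$, $\nu\ge1$ and $\lambda^2k\to0$, then $\lambda\beta\to0$ and $\nu'\gtrsim\sqrt\lambda$. If also $\kappa\ge1$, then $\nu'=\sqrt\lambda-o(1)$. If also $\kappa\ge e^{\theta^2\lambda/2}$ for a fixed $\theta>0$, then $x'\le2/\theta+o(1)$.*
- *(iii) If $\nu/\sqrt\lambda\to c\in(0,1)$ and $\lambda^2k\to j\in(0,\infty)$, then, with $a=(1-c)(2+c)$,*

$$\lambda\beta\to cja,\qquad x'\to2/c+ja^2 .$$

*Proof.* (i) Lemma A.2(a) gives $\beta\to0$, so $r\to1$ by (3). Also $\|\ell-\gamma\|_{L^2}\le\|S'\|_{L^2}=O(1)$. Hence $\sqrt\kappa\,\ell\to1$ in $L^2$.

(ii) Here $\Gamma=O(\sqrt\lambda)$. Lemma A.2(d) and (3) give

$$\lambda\beta\to0,\qquad \kappa\psi_1(-z)\le\nu'/\lambda+o(\lambda^{-3/2}),\qquad x'=\lambda\kappa\psi_2(-z)+o(1).$$

If $\nu'=o(\sqrt\lambda)$ along a subsequence, then $\psi_2\le C\psi_1(1+\psi_1)$ gives $x'=o(\lambda)$, a contradiction.

If $\kappa\ge1$, then $\psi_1(-z)\to0$. So $z\to\infty$ and $x'\le(2+o(1))\sqrt\lambda/z+o(1)=o(\sqrt\lambda)$. For the last claim, Lemma A.2(c) gives $z\ge(\theta-o(1))\sqrt\lambda$.

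(iii) Now $\log\kappa\sim c^2\lambda/2$, and the same estimates give $\beta=O(1/\lambda)$ and $x'=O(1)$. So $\alpha=(\nu'-\beta\nu)/\lambda\sim\lambda^{-1/2}$, and $\kappa\psi_1(-z)\sim\lambda^{-1/2}$. It follows that

$$z\sim c\sqrt\lambda,\qquad \lambda\kappa\psi_2(-z)\to2/c,\qquad \gamma\sim(1-c)\sqrt\lambda,\qquad \delta\sim(1-c^2)\sqrt\lambda .$$

Given $S<0$, the variable $S'-\delta$ is bounded in $L^2$. So $\ell/\sqrt\lambda\to a$ and $\ell_0/\sqrt\lambda\to0$ in conditional $L^2$, and Lemma A.2(d) gives $\lambda r^2\to2/c+ja^2$. Finally, $\beta\sim k\nu\,a\sqrt\lambda$ by its definition. ∎

### A.3 Proof of Theorem 3.2

Put $j=\lambda^2k$ and $J=\lambda^2\kappa\Phi(-c\sqrt\lambda)$, so that $\kappa/\kappa_+=\chi e^{1+c}J$. Define

$$G(\nu)=c\nu'-\beta\sqrt x\,\sin\omega,\qquad \bar G(\nu)=c\nu'-\beta\nu\sin^2\!\omega/c .$$

These will bound the next round's $\nu$ from below and from above. In the regime of Lemma A.4(iii), both satisfy

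$$c\sqrt\lambda\,(c\sqrt\lambda-G)\ \longrightarrow\ \tfrac12c^2(2/c+ja^2)+c^2(1-c^2)ja=c+\chi j . \tag{5}$$

**Step 1 (An invariant interval inside the window).** Fix $\nu_1>0$ with $\sqrt{(1+\eta)\pi/2}\,(2\Phi(\nu_1)-1)>\nu_1$. We claim that for large $\lambda$ there is $\nu_0\in[\nu_1,c\sqrt\lambda]$ such that every $\nu\ge\nu_0$ has $G(\nu)>\nu_0$, and also $\nu'>\sqrt\lambda-\eta$ if $\kappa\ge1$.

Take a sequence of counterexamples $(\lambda,\kappa)$ with $\lambda\to\infty$. A subsequence falls into one of four cases. In each we choose $\nu_0$ and check an arbitrary sequence of teachers $\nu\ge\nu_0$.

- *$\kappa\lambda\to0$.* Take $\nu_0=\nu_1$. Lemma A.2(a) gives $\beta\sqrt x=o(1+\nu')$, so $G(\nu)\le\nu_1$ would imply $c\nu'\le\nu_1+o(1)$. Since $\nu'\ge\alpha\lambda$, Lemma A.4(i) then contradicts the choice of $\nu_1$.
- *$\kappa\lambda\gtrsim1$ and $\kappa<1$.* Take $\nu_0=\lambda^{1/4}$. Lemma A.4(ii) gives $G\gtrsim\sqrt\lambda$.
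- *$1\le\kappa\le e^{c^2\lambda/4}$.* Take $\nu_0=0.9\,c\sqrt\lambda$. Then $k$ is exponentially small, and Lemma A.4(ii) gives $G=c\sqrt\lambda-o(1)$.
- *$\kappa>e^{c^2\lambda/4}$.* Define $\nu_0$ by $c\sqrt\lambda\,(c\sqrt\lambda-\nu_0)=1+c$. Then $j\le(e^{1+c}+o(1))J$, so along a subsequence $j$ has a limit below $1/\chi$. If the limit is zero, Lemma A.4(ii) with $\theta=c/\sqrt2$ bounds the left side of (5) by $\sqrt2\,c+o(1)<1+c$. If it is positive, then $j\asymp J$, so $\nu/\sqrt\lambda\to c$, and the limit in (5) is below $1+c$.

In the last two cases, Lemma A.4 also gives $\nu'=\sqrt\lambda-o(1)$. This proves the claim.

**Step 2 (Tracking).** The component of $\alpha\mu_t+\beta w$ orthogonal to $\mu_t$ has norm $\beta\sqrt{x/\lambda}$. So $(\alpha\mu_t+\beta w)^\top\mu_{t+1}\ge G(\nu)$ on every allowed path. The inequalities of Step 1 hold with a positive gap, by continuity. Initially $w_0^\top\mu_1\ge c\sqrt\lambda\ge\nu_0$.

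Apply Proposition 3.1 in the directions of $\mu_t$ and $\mu_{t+1}$, and take a union bound over rounds. For exponentially many rounds we keep $w_t^\top\mu_{t+1}\ge\nu_0$. Since $\nu'\ge G(\nu)$, we also have $w_t^\top\mu_t\ge\nu_1$, and $w_t^\top\mu_t\ge\sqrt\lambda-\eta$ if $\kappa\ge1$. This proves part 1.

**Step 3 (Decay outside the window).** We claim that for large $\lambda$, $\bar G(\nu)<\nu$ on $(0,c\sqrt\lambda]$. Below the window, Lemma A.2(a,b) gives $c\nu'\le(\sqrt{1-\eta}+o(1))\nu$ uniformly in $\nu$.

Above the window, suppose $\bar G(\nu)\ge\nu$ along a sequence. Then $\nu'\ge\nu/c>\nu$, so $k=O(\lambda)$ by Lemma A.3. Since $j\ge Je^{(c^2\lambda-\nu^2)/2}$ and $J\gtrsim1$, we get $\nu/\sqrt\lambda\to c$ and

$$x'\le\lambda-\nu^2/c^2\le2c^{-2}\log(j/J).$$

On the other hand, $\delta\ge\nu'-\nu\ge(1-c-o(1))\sqrt\lambda$, so

$$x'\ge\lambda k\,\mathbb E[\ell^2\mid S<0]\ge\big((1-c)^2-o(1)\big)\,j .$$

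Hence $j$ is bounded, and along a subsequence $j$ and $J$ have positive finite limits. Using $\log y\le y-1$ and $\chi J>e^{-1-c}$,

$$c\sqrt\lambda\,(c\sqrt\lambda-\nu)\to\log(j/J)\le\chi j-1-\log(\chi J)<c+\chi j .$$

By (5), this contradicts $\bar G(\nu)\ge\nu$.

**Step 4 (Failure).** By Proposition 3.1, for each fixed $t$ the projection of $w_t$ on the plane of rotation concentrates at $\bar w_t$, where

$$\bar w_0=w_0,\qquad \nu^{(t)}=\bar w_{t-1}^\top\mu_t,\qquad \bar w_t=\alpha(\nu^{(t)})\,\mu_t+\beta(\nu^{(t)})\,\bar w_{t-1}.$$

Suppose $\bar w_t^\top\mu_t>\eta$ for all $t$. Since $\nu'$ has the sign of $\nu$, every $\nu^{(t)}$ is positive, and both coefficients are nonnegative. By induction, $\bar w_{t-1}$ trails $\mu_t$ by an angle in $[\omega,\pi/2)$.

The component of $\bar w_{t-1}$ orthogonal to $\mu_t$ thus points backward and has length at least $\nu^{(t)}\tan\omega/\sqrt\lambda$. This gives $\nu^{(t+1)}\le\bar G(\nu^{(t)})$. Step 3 and continuity force $\nu^{(t)}\to0$, and so $\bar w_t^\top\mu_t\to0$, a contradiction.

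So some $T$ has $\bar w_T^\top\mu_T\le\eta$. With high probability, $\mathrm{Err}(w_T,P_T)\ge\Phi(-2\eta)\ge\frac12-\eta$. ∎

## B Proofs for Section 4

Put $K=\kappa\Phi(-\sqrt\lambda)$. Then $k\ge Ke^{x/2}$, with asymptotic equality when $x$ is bounded and $\lambda\to\infty$. We first identify the limit of one round near the Bayes classifier.

**Lemma B.1.** *Program (1) has a unique maximizer. It is continuous in $(k,x)$ and has $\gamma,r>0$ and $b\ge0$. Along any sequence with $\lambda\to\infty$ and $x\to x_\infty<\infty$:*

- *(i) if $K\to0$ and $\kappa\ge e^{\lambda/4}$, then $x'\le2\sqrt2+o(1)$;*
- *(ii) if $K\to K_\infty\in(0,\infty)$, then $x'\to g_{K_\infty}(x_\infty)$.*

*Proof.* In both cases, Lemma A.2(c) gives $z\to\infty$ and

$$L:=\sqrt\lambda\,(\sqrt\lambda-z)\le\lambda-z^2\le2\log\frac{1+k}K .$$

We have $\sqrt\lambda\gamma\le L$, $\ x'\le2L$, $\ \sqrt\lambda\delta\le x$, and $\lambda\tau^2=\lambda\alpha^2x+\lambda r^2\le x+x'$. So $\sqrt\lambda\,\Gamma=O(1+L)$.

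In case (i), $k(1+L)^2\to0$. Lemma A.2(d) then gives $\beta\to0$ and $x'\le(2+o(1))\sqrt\lambda/z+o(1)$. Lemma A.2(c) gives $z\ge(1-o(1))\sqrt{\lambda/2}$, which proves (i).

In case (ii), the rescaled maximizers $(\tilde\gamma,\tilde b,\tilde r)=\nu(\gamma,b,r)$ are bounded. In these variables the second constraint of (2) reads

$$\frac{\kappa\varphi(\nu)}\nu\int e^{s-s^2/(2\nu^2)}\,\mathbb E\big(\tilde\gamma-\operatorname{sign}(s)(qs+\tilde D)\big)_+^2\,ds\le\tilde r^2,$$

where $\tilde D$ is $D$ evaluated at $(\tilde b,\tilde r)$, and $q^2=1-(\tilde b^2+\tilde r^2)/\nu^2$. This converges locally uniformly to (1).

Program (1) admits $\gamma>0$: take $b=0$ and $\gamma=r$ small. Lowering $\gamma$ makes any such feasible point strictly feasible. Hence every limit of the rescaled maximizers solves (1), and has $\gamma,r>0$ and $b\ge0$.

For uniqueness, take square roots in (1) and consider the midpoint of two maximizers. The constraint must be tight there, so equality holds in the triangle inequality and the two positive parts are proportional. Their slopes in $s$ agree, so they are equal, and the maximizers coincide.

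Convergence along every convergent sequence of parameters implies continuity of the limit. Finally, (3) gives $x'=x+\tilde b^2+\tilde r^2-2\tilde b\sqrt x+o(1)$. ∎

The next lemma is the key step. It shows that below $K_*$ a whole neighborhood of the Bayes classifier is mapped into itself.

**Lemma B.2.** *If $0<K<K_*$, there is $x_1>0$ with $\max_{[0,x_1]}g_K<x_1$.*

*Proof.* All variables now refer to (1), with $x>0$. Put $\delta=b\sqrt x$, $\ \tau^2=2v=b^2+r^2$, $\ \alpha=\delta/x$ and $\beta=1-\alpha$. Then $D\sim\mathcal N(\delta,2v)$ and $g_K(x)=x+2(v-\delta)$.

**Step 1 (Optimality conditions).** Let $H(\gamma,\delta,v)$ be half the left side of (1). Integrating over $s$, with $y_\pm=(\gamma\pm D)_+$,

$$H=k\,\mathbb E\big[(e^{y_-}-1-y_--\tfrac12y_-^2)+(1-y_++\tfrac12y_+^2-e^{-y_+})\big].$$

The constraint is $H+\delta^2/(2x)-v\le0$, and the heat equation gives $H_v=H_{\delta\delta}$. At the optimal $\gamma$, the pair $(\delta,v)$ minimizes the left side of the constraint. So

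$$H+\delta^2/(2x)=v,\qquad H_\delta=-\delta/x,\qquad H_{\delta\delta}=1. \tag{6}$$

Let $f$ be the $\mathcal N(0,\tau^2)$ density, let $\Phi_\pm=\Phi((\gamma\pm\delta)/\tau)$, and define

$$C_1=k\,\mathbb E(e^{\gamma-D}-1)_+,\qquad C_2=k\,\mathbb E(1-e^{-\gamma-D})_+,$$

$$W=k(\Phi_+-\Phi_-),\qquad F=k[f(\gamma+\delta)+f(\gamma-\delta)],\qquad Q=C_1-C_2+k(\Phi_++\Phi_-).$$

Differentiating $H$, and using $H_{\delta\delta}=C_1+C_2=1$, gives

$$H_{\delta\gamma}=C_2-C_1,\qquad H_{\delta\delta\gamma}=Q,\qquad H_{\delta\delta\delta}=-(1-W),\qquad H_{\delta\delta\delta\delta}=1-W+F,$$

$$H_\gamma=C_1-C_2+k[\Psi_1(\gamma+\delta)-\Psi_1(\gamma-\delta)]>0 .$$

Computing $H+H_\delta$ and its derivative in $\delta$ gives

$$H-\alpha=k\int_{-\delta}^{\delta}\Psi_1(\gamma+y)\,dy,\qquad \beta=k[\Psi_1(\gamma+\delta)+\Psi_1(\gamma-\delta)]. \tag{7}$$

**Step 2 (Inequalities when $\delta\le v$).** At $\delta=v$, tilting by $e^{-D}$ turns the law of $D$ into that of $-D$, so $C_2=e^{-\gamma}C_1$. Lowering $\delta$ raises $C_1$ and lowers $C_2$. Hence $C_1\ge C_2$. Also

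$$1-W=k\,\mathbb E[e^{\gamma-D};D<\gamma]-k\,\mathbb E[e^{-\gamma-D};D>-\gamma]>0,$$

because the tilted mean $\delta-2v$ is negative.

Let $M=k\sqrt{2/\pi}/\tau$, so that $F\le M$ and $W\le\delta M$. The function $\Psi_1$ is convex, and $\Psi_1(\gamma)\ge\tau/\sqrt{2\pi}$. So (7) gives $\beta\ge\tau^2M$ and $H-\alpha\ge\delta\tau^2M$. Therefore

$$H-\alpha^2=\alpha\beta+(H-\alpha)\ge\tau^2(\alpha F+W).$$

Since $2\delta\le\tau^2$, we also have $H_\gamma\le C_1-C_2+2\delta k\Phi_+\le\max(1,\tau^2)\,Q$. With $m=\min(1,\tau^2)$, this yields

$$Q\,(H-\alpha^2)/H_\gamma\ge m(\alpha F+W). \tag{8}$$

**Step 3 (Differentiation).** At a point with $\delta\le v$, vary $x$ at unit speed and $\log k$ at speed $\theta$. Differentiating (6) gives $\dot\gamma=(\alpha^2/2-\theta H)/H_\gamma$ and

$$\begin{pmatrix}1+1/x&-(1-W)\\-(1-W)&1-W+F\end{pmatrix}\begin{pmatrix}\dot\delta\\\dot v\end{pmatrix}=\begin{pmatrix}R_1\\R_2\end{pmatrix}:=\begin{pmatrix}\theta\alpha+\alpha/x+(C_1-C_2)\dot\gamma\\-\theta-Q\dot\gamma\end{pmatrix}.$$

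Put $E=W+1/x$. The determinant is $\Delta=E(1-W)+(1+1/x)F>0$, so the implicit function theorem justifies the differentiation. Solving,

$$\Delta\,(\dot v-\dot\delta)=ER_2-FR_1 . \tag{9}$$

**Step 4 (Some teacher strictly improves).** Take $\theta=0$ at a point with $\delta=v$. Then $\dot\gamma>0$, $R_1>0$ and $R_2<0$, so $\dot v-\dot\delta<0$. For fixed $k$, once $v-\delta\le0$ at some $x$, it is therefore negative at every larger $x$.

Since $K<K_*$, some pair $(k,x_0)$ has $v\le\delta$ and $ke^{-x_0/2}>K$. Here $x_0>0$, because $g_K(0)>0$ for every $K$. Then $x_1=2\log(k/K)>x_0$ satisfies $g_K(x_1)<x_1$.

**Step 5 (No overshoot).** Take $\theta=1/2$, which keeps $K$ fixed, at any $x>0$ with $g_K(x)\ge x$. By (8), $\dot\gamma\le0$, $\ R_1\le\alpha/2+\alpha/x$, and $2R_2\ge-1+m(\alpha F+W)$. Then (9) gives

$$\Delta\,g_K'(x)\ge E\,[m\alpha F-(1-m)W]+F\,[\beta+(1-2\alpha)/x].$$

If $\tau\ge1$, then $m=1$ and the right side is at least $F\beta(1+1/x)>0$.

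If $\tau<1$, then $\delta\le\tau^2/2<1/2$, so $W\le\delta M<\beta$. The identity

$$f(\gamma+y)+f(\gamma-y)=2f(\gamma)\,e^{-y^2/(2\tau^2)}\cosh(\gamma y/\tau^2),$$

integrated over $y\in[0,\delta]$, gives $W\le e^{1/8}\delta F<F$. Also $2\alpha\le2H\le\tau^2=m$, by (7) and (6). The right side is then at least

$$F\beta-W^2+(1-m)(F-W)/x>0 .$$

So $g_K'>0$ at every $x>0$ with $g_K(x)\ge x$. Suppose the maximum of $g_K$ on $[0,x_1]$ were at least $x_1$. It would be attained at some $x<x_1$ with $g_K(x)>x$. But $g_K$ strictly increases just to the right of such a point, a contradiction. ∎

*Proof of Theorem 4.1.* We first check that $0<K_*<\infty$. If $K<K_*$, Lemmas B.1 and B.2 give a teacher that improves for large $\lambda$. Lemma A.3 then gives $Ke^{x_1/2}\le C(1+x_1)$, so $K_*$ is finite.

Next, $g_K(3)\le3$ for some $K>0$. Otherwise, letting $K\to0$ slowly as $\lambda\to\infty$ would give a sequence with $x=3$ and $x'>3$, contradicting Lemma B.1(i). So $K_*>0$.

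**Inside the window.** For $\kappa\le e^{\lambda/4}$, choose $c<1$ with $c^2>1/2$ and $(1+\eta)c^2\ge1+\eta/2$. Apply Theorem 3.2 with tolerance $\eta/2$. For large $\lambda$, shifts of length at most $1$ have angle below $\arccos c$.

For $\kappa>e^{\lambda/4}$, take a sequence of counterexamples with $\lambda\to\infty$, $\ \rho\to0$ and $K\to K_\infty\in[0,K_*)$. By Lemmas B.1 and B.2, there are constants $x_2<x_1$ such that, eventually, every teacher with $\nu>0$ and $x\le x_1$ has $x'\le x_2$. When $K_\infty=0$ we take $x_1=3$.

A shift of length $\rho$ changes both $\nu$ and $\sqrt x=\|(I-ww^\top)\mu\|$ by at most $\rho$. Once $\rho<\sqrt{x_1}-\sqrt{x_2}$, Proposition 3.1 and a union bound keep $\nu>0$ and $x\le x_1$ for exponentially many rounds. For large $\lambda$ this gives $w_t^\top\mu_t\ge\sqrt\lambda-\eta$, a contradiction.

**Outside the window.** We claim that for large $\lambda$, $\nu'<\nu$ for all $\nu\in(0,\sqrt\lambda]$. Below the window, this follows from Lemma A.2(a,b).

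Above it, suppose $\nu'\ge\nu>0$ along a sequence. Lemma A.3 gives $Ke^{x/2}\le C(1+x)$, so $K$ and $x$ are bounded. By Lemma B.1(ii), a limit point has $g_K(x)\le x$ with $K>K_*$, contradicting the definition of $K_*$.

The map $\nu\mapsto\nu'$ is odd, continuous, and nonnegative for $\nu\ge0$. So some $\epsilon>0$ satisfies $|\nu'|\le\max(|\nu|,\eta)-2\epsilon$ for all $\nu$. Apply Proposition 3.1 to the last $T_0=\lceil\sqrt\lambda/\epsilon\rceil$ rounds before time $T$, with error at most $\epsilon$ in each $\nu'$. Whatever the earlier classifiers were, with high probability $|w_T^\top\mu|\le\eta$. Hence $|\mathrm{Err}(w_T,P_T)-\frac12|\le\eta$. ∎
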